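# Differentiability of the value function in continuous-time economic models with binding state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the value function of concave infinite-horizon problems whose optimal paths may reach the boundary of the state space. The envelope theorem of Rincón-Zapatero and Santos assumes interior states, independent saturated constraints, and an asymptotic condition on the value function itself. We replace interiority by an independence condition that counts a state constraint only at velocities tangent to it. The path must be Lipschitz near boundary contacts, and we need constraints with constant velocity gradients, or a return strictly concave in the velocity, or a velocity with left limits. For compact models with an inward-pointing condition, we replace the asymptotic condition by a test on the linearized constraints. The test is also necessary under uniform strict complementarity, when the linearization is a differential equation with bounded coefficients. No test is needed in these models if the path is eventually interior and saturates one constraint at a time. At their interior stationary points we characterize differentiability algebraically.

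## 1. Introduction

This paper concerns the envelope theorem for concave infinite-horizon problems in continuous time. Benveniste and Scheinkman [1] proved differentiability of the value function when the optimal path begins in the interior of the feasible set. Rincón-Zapatero and Santos [2, Theorem 3.2] allowed constraints on the velocity to be saturated. They used three assumptions, which they regarded as apparently indispensable:

- the state stays in the interior of its domain, (IS);
- the saturated constraints have independent velocity gradients, (LI);
- $\beta(T)\|\Phi(T)\|\Delta(T)\to0$ as $T\to\infty$.

Here $\beta$ is the discount factor, $\Phi$ is a fundamental matrix of the linearized constraints, and $\Delta(T)$ is the diameter of the superdifferential of the value function at the optimal state. The first assumption excludes binding borrowing limits and ceilings on stocks. The third involves the unknown value function.

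Theorem 3.1 extends their result to paths that touch the boundary, move along it and leave it, on an arbitrary closed set of dates. We replace (IS) by a regularity condition, (LT), which is vacuous under (IS). Its main requirement is independence of the saturated constraints and those state constraints to which the velocity is *tangent*. The path may therefore hit the boundary with all its controls saturated. A counterexample shows that this independence requirement cannot be deleted.

We then consider compact models with an inward-pointing condition, still under (LI) and (LT). Theorem 3.2 gives a criterion that does not involve the value function, and a converse under uniform nondegeneracy assumptions. Theorem 3.3 needs no asymptotic condition when the path is eventually interior and saturates at most one constraint at a time. Theorem 3.4 gives a rank test for paths converging to a regular stationary point, and a necessary and sufficient condition at an interior one. We also show that the stationary criterion in [2, Corollary 3.2] fails in dimension two.

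Several ideas come from earlier work. Transporting supergradients along an optimal path is the method of [2]. Reading their differences as asset price bubbles goes back to [3,4]. Goebel [5] treats differentiability for convex finite-horizon problems, and Frankowska and Sagara [6] treat nonconvex infinite-horizon problems under interiority conditions. Dual arcs of bounded variation for convex problems with state constraints are developed in [7,8]. We construct them one period at a time, as Weitzman [9] does in discrete time.

On finite horizons, regularity and uniqueness of multipliers are classically derived from independence of *all* active constraints [10,11]. That condition fails when the boundary is reached with all controls saturated. Lemma 3.1 adapts the classical junction argument [12,13] to our setting. Testing uniqueness of multipliers through a homogeneous system is also an established idea [14–16]. The algebraic conditions in Theorem 3.4 are modelled on the tests of Hautus [17] and Brammer [18].

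Section 2 states the problem and Section 3 proves the main results. Section 4 treats dual variables and the envelope formula, Section 5 gives an economic example, and Section 6 records the limits of the analysis. The Appendix constructs the dual variables.

## 2. The dynamic optimization problem

### 2.1. Mathematical setting

Let $\delta\ge0$ be bounded and measurable. Put $\beta(s)=\exp(-\int_0^s\delta)$ and $\beta(s,t)=\beta(s)/\beta(t)$. We assume that $\int_s^\infty\beta\le\rho\beta(s)$ for some constant $\rho$ and all $s$. In particular, $\beta(s)\to0$.

Norms of vectors are Euclidean, $N_C$ is the normal cone to a convex set $C$, and $\partial$ denotes the superdifferential in the state. For a function $q$ of locally bounded variation, write $dq=\dot q\,ds+dq^{\rm sing}$. A vector measure *takes values in* a family of cones $K(s)$ if its density with respect to its total variation lies in $K(s)$, almost everywhere for that variation.

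### 2.2. Continuous-time optimization

The value function is

$$V(t,x)=\sup\int_t^\infty\ell(y(s),\dot y(s))\,\beta(s,t)\,ds. \tag{1}$$

The supremum is over locally absolutely continuous paths $y$ in $X$ with $y(t)=x$ and $(y,\dot y)\in\Omega$ a.e. The integral is the lower limit of the integrals over $[t,T]$, and $\sup\emptyset=-\infty$.

**(A1)** The sets $X\subseteq\mathbb R^n$ and $\Omega\subseteq X\times\mathbb R^n$ are convex with nonempty interior, and $\Omega$ is closed. The section $\Omega_x=\{u:(x,u)\in\Omega\}$ is nonempty for $x\in X$.

**(A2)** The function $\ell$ is concave on $\Omega$ and $C^1$ near $\Omega$.

**(A3)** The supremum in (1) is finite and attained for all $t\ge0$ and $x\in\operatorname{int}X$.

**(A4)** $\Omega=\{(x,u):x\in X,\ g^i(x,u)\ge0\text{ for all }i\}$, for finitely many functions $g^i$ that are $C^1$ near $\Omega$. Also $X=\{x:h^j(x)\ge0\text{ for all }j\}$, for finitely many concave $C^2$ functions $h^j$ that are positive on $\operatorname{int}X$.

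Theorem 3.1 does not use the functions $h^j$ when the path stays interior, so it then requires no such description of $X$.

The function $V(t,\cdot)$ is concave. From now on we fix $x_0\in\operatorname{int}X$ and an optimal path $x^*$ with $x^*(0)=x_0$. We write $\ell^*(s)=\ell(x^*(s),\dot x^*(s))$.

### 2.3. Some regularity conditions

For $(x,u)\in\Omega$, define the index sets

$$\sigma(x,u)=\{i:g^i(x,u)=0\},\qquad \alpha(x)=\{j:h^j(x)=0\},$$

$$J(x,u)=\{j\in\alpha(x):Dh^j(x)\cdot u=0\}.$$

Let $D_1$ and $D_2$ denote derivatives in $x$ and $u$. The pair $(x,u)$ is *regular* if the vectors

$$D_2g^i(x,u),\ i\in\sigma(x,u),\qquad Dh^j(x),\ j\in J(x,u),$$

are linearly independent. Put

$$E(x,u)=\operatorname{span}\{D_2g^i(x,u):i\in\sigma(x,u)\},\qquad F(x)=\operatorname{span}\{Dh^j(x):j\in\alpha(x)\}.$$

Along the optimal path we write $E(s)$ and $F(s)$. Let $g_\sigma$ collect the saturated $g^i$. As in [2], set

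$$G=-D_1g_\sigma^\top\,(D_2g_\sigma^\top)^+,$$

where $+$ is the Moore–Penrose inverse and $G=0$ if $\sigma$ is empty.

**(LI)** Along $x^*$, the matrix $D_2g_\sigma$ has full row rank a.e., and $G(s)$ is locally integrable.

Local integrability is also used in [2], to define $\Phi$ by $\dot\Phi=\Phi G$ and $\Phi(0)=I_n$.

Call $\tau$ a *contact date* if $x^*(\tau)\in\operatorname{bd}X$. Thus (IS) says that there are no contact dates. If $x^*$ is Lipschitz near $\tau$, let $U(\tau)$ be the convex hull of all limits of sequences $\dot x^*(s_k)$ with $s_k\to\tau$. Let $U^-(\tau)$ and $U^+(\tau)$ be the sets of cluster points of the backward and forward difference quotients at $\tau$. Both are nonempty subsets of $U(\tau)\subseteq\Omega_{x^*(\tau)}$.

**(LT)** For each contact date $\tau$, the path $x^*$ is Lipschitz near $\tau$ and $(x^*(\tau),u)$ is regular for every $u\in U(\tau)$. If contact dates exist, at least one of the following also holds:

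- (a) $D_2g$ is constant on $\Omega$;
- (b) $\ell(x,\cdot)$ is strictly concave for each $x$;
- (c) $\dot x^*$ has an essential left limit at every contact date.

If $\dot x^*(s)$ exists at a contact date, it is tangent to every active state constraint. Hence $E(s)\cap F(s)=\{0\}$ a.e. Let $R(s)$ be the projection with kernel $F(s)$ and range $E(s)\oplus(E(s)+F(s))^\perp$. At non-contact dates, $R(s)=I_n$.

The matrix $R$ is locally essentially bounded. To see this, take differentiability dates $s_k$ tending to a contact date $\tau$. Along a subsequence the active index sets are constant and $\dot x^*(s_k)\to u\in U(\tau)$. The active gradients then converge to an independent family, since $(x^*(\tau),u)$ is regular.

We may therefore define $\Psi$ by

$$\dot\Psi=\Psi RG,\qquad \Psi(0)=I_n.$$

Under (IS), $\Psi=\Phi$.

A date $T>0$ is *ordinary* if it is not a contact date, or if $J(x^*(T),u)=\alpha(x^*(T))$ for some $u\in U^-(T)$. A date that is not ordinary is isolated from the left among the dates with the same set $\alpha(x^*(s))$. Hence all but countably many dates are ordinary.

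## 3. Results

Unless stated otherwise, (A1)–(A4), (LI) and (LT) are in force, and $t$ is a non-contact date.

### 3.1. Mathematical preliminaries

A right-continuous function $q:[t,\infty)\to\mathbb R^n$ of locally bounded variation *supports* $x^*$ if

$$(\dot q,q)+\beta D\ell(x^*,\dot x^*)\in N_\Omega(x^*,\dot x^*)\quad\text{a.e.}, \tag{2}$$

and $dq^{\rm sing}$ takes values in $N_X(x^*(s))$. By concavity, (2) says that, for a.e. $s$,

$$\beta\ell(z,v)+\dot q\cdot z+q\cdot v\le\beta\ell^*+\dot q\cdot x^*+q\cdot\dot x^*\quad\text{for all }(z,v)\in\Omega. \tag{3}$$

Integration by parts then gives, for every feasible path $y$ on $[s,T]$,

$$\int_s^T\beta\,[\ell(y,\dot y)-\ell^*]\,dr+q(T)\cdot(y(T)-x^*(T))\le q(s)\cdot(y(s)-x^*(s)). \tag{4}$$

A supporting function is a *shadow price* if $q(s)\in\beta(s)\partial V(s,x^*(s))$ for all $s\ge t$.

**Proposition 3.1.** *Under (A1)–(A3) alone, every element of $\beta(t)\partial V(t,x^*(t))$ is the initial value of a shadow price on $[t,\infty)$.*

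The proof is in the Appendix. The next lemma describes prices at contact dates.

**Lemma 3.1.** *Every supporting function $q$ is continuous. At a contact date $\tau>t$,*

$$q(\tau)+\beta(\tau)D_2\ell(x^*(\tau),u)\in E(x^*(\tau),u)\quad\text{for all }u\in U^-(\tau). \tag{5}$$

*Moreover, alternative (b) in (LT) implies alternative (c).*

**Proof.** Jumps can occur only at contact dates. Fix one, $\tau$, and put $x=x^*(\tau)$ and $q^\pm=q(\tau\pm)$. Choose $u^\pm\in U^\pm(\tau)$, and let

$$H(p)=\sup_{v\in\Omega_x}\{\beta(\tau)\ell(x,v)+p\cdot v\}.$$

Take $z=x$ in (3) and average over $(\tau-\varepsilon,\tau)$. Since $x^*$ is Lipschitz, the average of $\dot q\cdot(x^*-x)$ is $O(\int_{\tau-\varepsilon}^\tau|\dot q|)$, which tends to zero. Let $\varepsilon\to0$ along a sequence defining $u^-$. Jensen's inequality shows that $u^-$ attains $H(q^-)$. Likewise, $u^+$ attains $H(q^+)$.

Put $\nu=q^--q^+\in-N_X(x)$. Then $\nu\cdot u^-\le0\le\nu\cdot u^+$, so

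$$H(q^-)\ge H(q^+)+\nu\cdot u^+\ge H(q^+)\ge H(q^-)-\nu\cdot u^-\ge H(q^-).$$

Equality holds throughout. Thus $\nu\cdot u^-=0$, and $u^-$ also attains $H(q^+)$. The Kuhn–Tucker conditions at the regular pair $(x,u^-)$ give

$$q^\pm+\beta(\tau)D_2\ell(x,u^-)\in E(x,u^-).$$

In particular, $\nu\in E(x,u^-)$.

We also have $\nu=\sum_{j\in\alpha(x)}\eta_jDh^j(x)$ with $\eta_j\ge0$. Each $Dh^j(x)\cdot u^-$ is nonpositive and $\nu\cdot u^-=0$. Hence $\eta_j=0$ outside $J(x,u^-)$. Regularity forces $\nu=0$, which proves continuity and (5).

Now assume (b). A supporting function on $[0,\infty)$ exists by Proposition 3.1. Let $\hat u$ be a cluster point of $\dot x^*(s)$ as $s\uparrow\tau$ through dates satisfying (3). If $g^i(x,v)>0$ for all $i$, then $v\in\Omega_{x^*(s)}$ for $s$ near $\tau$. Taking $z=x^*(s)$ in (3) and passing to the limit gives

$$\beta(\tau)\ell(x,\hat u)+q^-\cdot\hat u\ge\beta(\tau)\ell(x,v)+q^-\cdot v.$$

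By regularity, such vectors $v$ approximate $u^-$. So $\hat u$ attains $H(q^-)$, and strict concavity gives $\hat u=u^-$. $\square$

### 3.2. Differentiability with binding state constraints

A *bubble* on $[t,T]$ or $[t,\infty)$ is a continuous function $b$ of locally bounded variation such that:

1. $b(s)\in E(s)$ a.e.;
2. $b(\tau)\in E(x^*(\tau),u)$ for each contact date $\tau$ in the interval and each $u\in U^-(\tau)$;
3. the measure $db+Gb\,ds$ takes values in $F(s)$.

Bubbles form a vector space determined by the constraints and the path.

**Proposition 3.2.**

(i) *The difference of two supporting functions is a bubble.*

(ii) *If $D_2g$ is constant, or if the interval has no contact dates, every bubble is locally absolutely continuous and satisfies*

$$\dot b=-RGb\quad\text{a.e.} \tag{6}$$

(iii) *In all cases, a bubble on $[t,T]$ that vanishes at $T$ vanishes identically.*

**Proof.** (i) At almost every date, the saturated gradients $Dg^i$ and $(Dh^j,0)$ are independent, and so generate $-N_\Omega$. Subtracting two instances of (2) gives

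$$b=D_2g_\sigma^\top\mu,\qquad \dot b-D_1g_\sigma^\top\mu\in F(s)$$

for some $\mu$. Since $Gb=-D_1g_\sigma^\top\mu$, we obtain $\dot b+Gb\in F(s)$. Both singular parts take values in $N_X(x^*(s))\subseteq F(s)$. Lemma 3.1 supplies continuity and property 2.

(ii) Without contact dates, (6) is property 3. Suppose that $D_2g$ is constant, so that only finitely many subspaces $E(x,u)$ occur.

We use a standard fact: if $w$ is continuous and of bounded variation, the restriction of $dw$ to $\{w=0\}$ is zero. Indeed, $dw$ gives mass zero to any interval between two zeros. It also gives mass zero to each component of $\{w\ne0\}$ in that interval.

Apply this fact to the projection of $b$ on $E^\perp$, for each of the finitely many subspaces $E$. It follows that $db$ takes values in $E$ on the set $\{s:b(s)\in E\}$.

The singular part of $db$ has no atoms and takes values in $F(s)$, so it is carried by ordinary contact dates. At such a date, property 2 and regularity place $b(s)$ in one of the subspaces $E$ with $E\cap F(s)=\{0\}$. Thus the singular part vanishes. Finally, $\dot b\in E(s)$ and $\dot b+Gb\in F(s)$ a.e. Applying $R(s)$ gives (6).

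(iii) In the cases covered by (ii), use uniqueness for (6). By Lemma 3.1, only alternative (c) remains. It suffices to show that $b(\tau)=0$, with $\tau>t$, implies $b=0$ just before $\tau$. If $\tau$ is not a contact date, this follows from $\dot b=-Gb$.

At a contact date, let $u$ be the essential left limit of $\dot x^*$, and put $J=J(x^*(\tau),u)$. An active constraint with $j\notin J$ has $Dh^j\cdot u<0$, so it is inactive just before $\tau$. Let $P(s)$ be the orthogonal projection onto

$$\{Dh^j(x^*(s)):j\in J\}^\perp.$$

On a short interval $(\tau-\varepsilon,\tau)$, the matrix $P(s)$ is Lipschitz and annihilates $F(s)$.

For a.e. $s$ in this interval, $(x^*(s),\dot x^*(s))$ is close to the regular pair $(x^*(\tau),u)$, and its saturated $g^i$ belong to $\sigma(x^*(\tau),u)$. Hence there is a constant $K$ with $|e|\le K|P(s)e|$ for all $e\in E(s)$. By property 3, $w=Pb$ is absolutely continuous, and

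$$\dot w=(\dot P-PG)b,\qquad |b|\le K|w|\quad\text{a.e.}$$

Since $w(\tau)=0$, Gronwall's inequality gives $w=0$, and therefore $b=0$, on the interval. $\square$

Let $\Pi(T)$ be the orthogonal projection onto $F(T)^\perp$. Define

$$\Delta(T)=\operatorname{diam}\,\Pi(T)\partial V(T,x^*(T)),$$

$$\Gamma_t(T)=\sup\{|b(t)|:\ b\text{ is a bubble on }[t,T],\ |\Pi(T)b(T)|\le1\}.$$

At an interior state, $\Delta$ is the diameter used in [2]. At a boundary state the superdifferential is unbounded, and $\Pi$ discards its normal directions. We use the convention $0\cdot\infty=0$.

**Theorem 3.1.** *Assume (A1)–(A4), (LI) and (LT), and let $x^*(t)\in\operatorname{int}X$. For every ordinary date $T>t$, the number $\Gamma_t(T)$ is finite, and*

$$\dim\partial V(t,x^*(t))\le\dim\Pi(T)\partial V(T,x^*(T)),\qquad \Delta(t)\le\beta(T,t)\Gamma_t(T)\Delta(T). \tag{7}$$

*In particular, $V(t,\cdot)$ is differentiable at $x^*(t)$ if*

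$$\inf_{T>t\text{ ordinary}}\beta(T)\Gamma_t(T)\Delta(T)=0. \tag{8}$$

*If $D_2g$ is constant, or if there are no contact dates, then*

$$\Gamma_t(T)\le\|\Psi(t)^{-1}\Psi(T)R(T)\|\quad\text{for a.e. }T>t. \tag{9}$$

**Proof.** Let $b$ be a bubble on $[t,T]$ with $\Pi(T)b(T)=0$. Since $T$ is ordinary, $b(T)$ lies in a subspace that meets $F(T)$ only at zero. Thus $b(T)=0$, and $b=0$ by Proposition 3.2(iii). The linear map $b\mapsto\Pi(T)b(T)$ is therefore injective. The space of bubbles is finite-dimensional, and $\Gamma_t(T)<\infty$.

Let $\mathcal D$ be the span of the differences of shadow prices, restricted to $[t,T]$. By Proposition 3.1, evaluation at $t$ maps $\mathcal D$ onto the subspace parallel to $\partial V(t,x^*(t))$. The injective map above sends $\mathcal D$ into the subspace parallel to $\Pi(T)\partial V(T,x^*(T))$. This proves the first inequality in (7).

Given $\xi,\xi'\in\partial V(t,x^*(t))$, let $b$ be the difference of corresponding shadow prices. Then

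$$\beta(t)|\xi-\xi'|=|b(t)|\le\Gamma_t(T)|\Pi(T)b(T)|\le\beta(T)\Gamma_t(T)\Delta(T).$$

This proves the second inequality. Under (8) the superdifferential is a singleton, which gives differentiability [19, Theorem 25.1].

Finally, (6) makes $\Psi b$ constant. Also $b(T)=R(T)\Pi(T)b(T)$ at every non-contact date, and at every contact date where $\dot x^*(T)$ exists. These facts give (9). $\square$

**Remark 3.1.** Under (IS), assumption (LT) is vacuous, $R=I_n$ and $\Psi=\Phi$. The asymptotic condition of [2] then implies (8) for every $t$. We thus recover the differentiability statements of [2, Theorem 3.2], and Section 4 recovers its formula for the derivative.

Without (IS), inequality (7) shows that a kink at $x_0$ must be present at every later interior point of the path, whatever contacts occur in between.

### 3.3. A criterion that does not involve the value function

Like the condition in [2], condition (8) requires prior information about $V$. We remove this dependence in compact models, using an inward-pointing condition of the kind introduced by Soner [20].

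**(B)** The set $\Omega$ is compact. If $x\in\operatorname{bd}X$ is a cluster point of $x^*(s)$ as $s\to\infty$, there is $u\in\Omega_x$ with $g^i(x,u)>0$ for all $i$ and $Dh^j(x)\cdot u>0$ for all $j\in\alpha(x)$.

**Lemma 3.2.** *Under (B), a supporting function $q$ is a shadow price if and only if $q/\beta$ is bounded.*

**Proof.** If $q/\beta$ is bounded, let $T\to\infty$ in (4). Since $X$ is bounded, the terminal term vanishes, so $q$ is a shadow price.

Conversely, let $q$ be a shadow price. Put $p=q/\beta$ and $L=\max_\Omega|\ell|$. Starting from $x^*(s-r)$ at date $s$, one can follow $x^*$ with delay $r$. Hence

$$V(s,x^*(s))-V(s,x^*(s-r))\le Lr+L\int_s^\infty[\beta(\theta,s)-\beta(\theta+r,s)]\,d\theta\le2Lr.$$

The supergradient inequality now gives $p\cdot\dot x^*\le2L$ a.e. By (3), for a.e. $s$,

$$p(s)\cdot v\le4L\quad\text{for all }v\in\Omega_{x^*(s)}. \tag{10}$$

Also $|V|\le\rho L$ wherever $V$ is finite, so

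$$p(s)\cdot(z-x^*(s))\ge-2\rho L\quad\text{for all }z\in\operatorname{int}X. \tag{11}$$

Suppose that $p$ is unbounded. Choose dates $s_k\to\infty$ satisfying (10) such that $|p(s_k)|\to\infty$, $p(s_k)/|p(s_k)|\to e$ and $x^*(s_k)\to x$. By (11), $-e\in N_X(x)$. Thus $x$ is a boundary point, and the vector $u$ in (B) satisfies $e\cdot u>0$. But $u\in\Omega_{x^*(s_k)}$ for large $k$, so (10) gives $e\cdot u\le0$, a contradiction. $\square$

Let $\mathcal B_t$ be the space of bubbles on $[t,\infty)$ for which $b/\beta$ is bounded. For a converse to our criterion we use uniform strict complementarity.

**(SC)** There are a shadow price $q$ on $[t,\infty)$ and $c>0$ with the following property. For a.e. $s\ge t$, inclusion (2) remains true after adding to its left side any vector in $\operatorname{span}N_\Omega(x^*(s),\dot x^*(s))$ of length at most $c\beta(s)$.

This holds if the saturated gradients are uniformly independent and their current-value multipliers are bounded away from zero.

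**Theorem 3.2.** *Assume the hypotheses of Theorem 3.1 and (B). Then*

$$\dim\partial V(t,x^*(t))\le\dim\mathcal B_t. \tag{12}$$

*Thus $V(t,\cdot)$ is differentiable at $x^*(t)$ if $\mathcal B_t=\{0\}$.*

*Suppose further that (SC) holds, that $RG$ is essentially bounded on $[t,\infty)$, and that either $D_2g$ is constant or there are no contact dates after $t$. Then (12) is an equality, and $\mathcal B_t=\{0\}$ is also necessary for differentiability.*

**Proof.** By Proposition 3.2 and Lemma 3.2, differences of shadow prices belong to $\mathcal B_t$. Proposition 3.1 then gives (12).

Under the further hypotheses, let $b\in\mathcal B_t$. It solves (6), so $|(\dot b,b)|\le K\beta$ for some $K$. Properties 1 and 3 of a bubble give $(\dot b,b)\in\operatorname{span}N_\Omega(x^*,\dot x^*)$ a.e. By (SC), $q+\varepsilon b$ supports $x^*$ for small $|\varepsilon|$, and by Lemma 3.2 it is a shadow price. Finally, $b\mapsto b(t)$ is injective by (6). This gives the reverse inequality. $\square$

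The next consequence requires no knowledge of the optimal path. The matrices $R$ and $G$ make sense at every regular pair with $J(x,u)=\alpha(x)$. Let $\kappa$ be the supremum of $e\cdot RGe$ over these pairs and over unit vectors $e\in E(x,u)$.

**Corollary 3.1.** *Assume only (A1)–(A4), that $\Omega$ is compact, that every pair in $\Omega$ is regular, and that $D_2g$ is constant. Then $\kappa<\infty$. If $\inf_s\delta(s)>\kappa$, then $V(t,\cdot)$ is $C^1$ on $\operatorname{int}X$ for every $t$.*

**Proof.** Compactness makes the independence uniform, as in Section 2.3. Hence $R$ and $G$ are bounded, and (LI) and (LT) hold for every optimal path.

To check (B), let $x=\lim x^*(s_k)$. A subsequence of the shifted paths converges to a feasible path from $x$. A cluster point $u$ of its initial difference quotients satisfies $u\in\Omega_x$ and $Dh^j(x)\cdot u\ge0$ for $j\in\alpha(x)$. Regularity of $(x,u)$ allows a small perturbation of $u$ that makes all the inequalities in (B) strict.

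By (6), every bubble satisfies $|b(s)|\ge e^{-\kappa s}|b(0)|$. Thus $\mathcal B_0=\{0\}$, and Theorem 3.2 applies. The initial state and date are arbitrary, and a differentiable concave function is $C^1$. $\square$

### 3.4. One saturated constraint at a time

**Theorem 3.3.** *Assume (A1)–(A4), (LI), (LT) and (B). Suppose that, for some $T_0$, there are no contact dates in $[T_0,\infty)$ and at most one $g^i$ is saturated at a.e. $s\ge T_0$. Then $V(s,\cdot)$ is differentiable at $x^*(s)$ whenever $x^*(s)\in\operatorname{int}X$.*

No comparison between $\Phi$ and the discount factor is required.

**Proof.** By (7), it suffices to treat dates $t\ge T_0$. Suppose that two shadow prices $q,q'$ differ at $t$. Their difference $b$ solves $\dot b=-Gb$ and so never vanishes. Hence, a.e., exactly one constraint is saturated, and

$$(\dot b,b)=\mu(s)Dg^i(x^*,\dot x^*),\qquad \mu(s)\ne0.$$

The index $i$ may depend on $s$. We claim that $\mu$ has constant sign.

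Let $m_-(s)$ and $m_+(s)$ be the minimum and maximum of $b(s)\cdot v$ over $\Omega_{x^*(s)}$. On $\operatorname{int}X$, the sections $\Omega_x$ vary continuously and have nonempty interior. Thus $m_\pm$ are continuous and $m_-<m_+$. Almost everywhere, $b\cdot\dot x^*$ equals $m_-$ where $\mu>0$, and equals $m_+$ where $\mu<0$.

Put $H(s,p)=\max\{\beta(s)\ell(x^*(s),v)+p\cdot v:v\in\Omega_{x^*(s)}\}$. By (3), $b\cdot\dot x^*$ agrees a.e. with the continuous function $H(s,q(s))-H(s,q'(s))$. Since $[t,\infty)$ is connected, this function is identically $m_-$ or identically $m_+$. The claim follows.

After exchanging $q$ and $q'$ if necessary, $(\dot b,b)\in N_\Omega(x^*,\dot x^*)$ a.e. Therefore $b\cdot(y-x^*)$ is nonincreasing for every feasible path $y$. By (A3), we can take $y(t)=x^*(t)-\varepsilon b(t)$ with $\varepsilon>0$ small. Then

$$b(s)\cdot(y(s)-x^*(s))\le-\varepsilon|b(t)|^2\quad\text{for all }s\ge t.$$

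This is impossible, since $X$ is bounded and $b(s)\to0$ by Lemma 3.2. $\square$

### 3.5. Differentiability at and on the way to stationary points

Let $\delta>0$ be constant, and let $(\bar x,0)\in\Omega$ be regular. At this pair put $A=D_1g_\sigma$, $B=D_2g_\sigma$ and $C=Dh_\alpha$. For $\omega\in\mathbb C$, define

$$M(\omega)=\begin{pmatrix}A+\omega B\\ C\end{pmatrix}.$$

The block $C$ is absent if $\bar x$ is interior.

**Theorem 3.4.** *Assume (A1)–(A4), (LI), (LT) and (B), with $\delta$ and $\bar x$ as above.*

(i) *Suppose that $(x^*(s),\dot x^*(s))\to(\bar x,0)$ as $s\to\infty$, outside a null set of dates. If $M(\omega)$ has full row rank whenever $\operatorname{Re}\omega\ge\delta$, then $V$ is differentiable at every point of the path that lies in $\operatorname{int}X$.*

(ii) *Suppose that $x^*\equiv\bar x\in\operatorname{int}X$. There is a vector $\bar\lambda\ge0$ with*

$$D_1\ell(\bar x,0)+\delta D_2\ell(\bar x,0)+M(\delta)^\top\bar\lambda=0. \tag{13}$$

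*Fix any such vector and put $Z=\{i\in\sigma:\bar\lambda_i=0\}$. Then $V$ fails to be differentiable at $\bar x$ if and only if $M(\omega)^\top\mu=0$ for some $\omega$ with $\operatorname{Re}\omega\ge\delta$ and some complex $\mu\ne0$ satisfying one of these conditions:*

- *$\mu_i=0$ for all $i\in Z$;*
- *$\omega$ and $\mu$ are real, and $\mu_i\ge0$ for all $i\in Z$.*

*In particular, if $Z$ is empty, the rank test in (i) is necessary and sufficient.*

**Proof.** (i) By Theorem 3.2, it suffices to exclude a nonzero $b\in\mathcal B_t$. By Proposition 3.2(iii), such a bubble is nonzero at all late dates.

At almost all late dates, only constraints saturated at $(\bar x,0)$ can be saturated. Let $\sigma=\sigma(\bar x,0)$, and write $b=\beta D_2g_\sigma^\top\mu$ along the path, with $\mu_i=0$ for slack constraints. Let $P(s)$ be the orthogonal projection onto $\{Dh^j(x^*(s)):j\in\alpha(\bar x)\}^\perp$. The bounded function $w=Pb/\beta$ is locally absolutely continuous at late dates, and

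$$w=PD_2g_\sigma^\top\mu,\qquad \dot w=\delta w+(\dot PD_2g_\sigma^\top+PD_1g_\sigma^\top)\mu. \tag{14}$$

As $s\to\infty$, we have $P\to\bar P$, $\dot P\to0$ and $PD_2g_\sigma^\top\to\bar PB^\top$, outside a null set. The last matrix is injective by regularity. Hence $|\mu|+|\dot w|\le K|w|$ a.e. at late dates.

Choose $s_k\ge k$ with $|w(s_k)|\ge\frac12\sup_{s\ge k}|w(s)|>0$. The functions $w(s_k+\cdot)/|w(s_k)|$ are bounded by $2$, are uniformly Lipschitz, and have norm one at zero. A subsequence converges locally uniformly. The first identity in (14) shows that the correspondingly normalized $\mu$ converge locally in $L^\infty$. Their limit is a nonzero bounded solution of

$$\bar PB^\top\dot\mu=\bar P(A+\delta B)^\top\mu. \tag{15}$$

Because $\bar PB^\top$ is injective, the bounded solutions of (15) on $[0,\infty)$ form a finite-dimensional space $S$. It is invariant under forward shifts, and hence under $d/ds$. Its complexification therefore contains a nonzero function $e^{(\delta-\omega)s}\mu$ with $\operatorname{Re}\omega\ge\delta$.

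Substitution gives $\bar P(A+\omega B)^\top\mu=0$. Thus $(A+\omega B)^\top\mu$ lies in the range of $C^\top$, which contradicts the rank assumption.

(ii) By (2) and Lemma 3.2, the shadow prices are exactly the functions $q=-\beta(D_2\ell+B^\top\lambda)$, where $\lambda(\cdot)$ is a bounded nonnegative solution of

$$B^\top\dot\lambda=D_1\ell+\delta D_2\ell+M(\delta)^\top\lambda.$$

One exists by Proposition 3.1. Any cluster point of its averages over $[0,T]$, as $T\to\infty$, satisfies (13).

Now $\bar P=I_n$. Define the closed convex cone

$$\mathcal C=\{\mu\in S:\mu_i(s)\ge0\text{ for all }i\in Z,\ s\ge0\}.$$

Every shadow price gives $\lambda-\bar\lambda\in\mathcal C$. Conversely, if $\mu\in\mathcal C$, then $\bar\lambda+\varepsilon\mu$ gives a shadow price for small $\varepsilon>0$. The map $\mu\mapsto B^\top\mu(0)$ is injective on $S$. Hence $V$ is differentiable at $\bar x$ exactly when $\mathcal C=\{0\}$.

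A pair $(\omega,\mu)$ as in the statement yields a nonzero element of $\mathcal C$, namely the real or imaginary part of $e^{(\delta-\omega)s}\mu$.

Conversely, let $\mathcal C\ne\{0\}$. If $\mathcal C\cap(-\mathcal C)\ne\{0\}$, this shift-invariant subspace has a complex eigenfunction of $d/ds$, which gives the first alternative. Otherwise $\mathcal C$ is pointed. The invertible operator

$$(I-d/ds)^{-1}\mu=\int_0^\infty e^{-r}\mu(\cdot+r)\,dr$$

maps $\mathcal C$ into itself. Brouwer's theorem on a compact base of $\mathcal C$ gives an eigenvector in $\mathcal C$. It is a bounded real exponential, which gives the second alternative. $\square$

For example, let $\delta=1$, and let $u_1\le2x_1+x_2$ be the only constraint saturated at the origin. Then $G$ has eigenvalue $2$, so $\beta\|\Phi\|\to\infty$ on the stationary path. Nevertheless $M(\omega)=(2-\omega,\ 1)$ passes the rank test.

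### 3.6. Some counterexamples

#### 3.6.1. Independence at tangential contacts cannot be deleted

Let $\delta=1$, $X=\{x\in\mathbb R^2:x_1\ge0\}$ and $\ell=-x_1$. Impose $u_1\ge x_2$ and $u_2\ge1$. Put $w(s)=x_2(0)s+s^2/2$. Along any feasible path, $x_1-w$ is nondecreasing and at least $-w$. Hence

$$x_1(s)\ge w(s)+\max\Big\{x_1(0),\ \max_{0\le r\le s}(-w(r))\Big\}.$$

Equality is feasible, with $\dot x_2=1$, and is therefore optimal. At $x_0=(1/2,-1)$, the right and left derivatives of $V$ in $x_1$ are $-1$ and $-(1-e^{-1})$. So $V$ is not differentiable at $x_0$.

The optimal path from $x_0$ is $((s-1)^2/2,\ s-1)$. It satisfies (LI), and $D_2g$ is constant. Moreover, $V$ is affine where $x_2\ge0$, so $\Delta(T)=0$ for $T>1$. The only hypothesis of Theorem 3.1 that fails is regularity at the single contact date $s=1$.

#### 3.6.2. A kink with two saturated constraints

Let $\delta=1$ and $X=[-1,1]\times[-2,2]$. Impose the three linear constraints

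$$|u_1-2x_1|\le u_2+2x_2\le3.$$

With $p=(-1,1)$, take

$$\ell(x,u)=-(u_2+2x_2)+p\cdot(x-u)-|x|^2-|u|^2.$$

The set $\Omega$ is compact, and $u=(0,2-2x_2)$ generates a feasible path from every state. Thus (A3) holds by the direct method.

Every feasible path satisfies

$$\int_0^\infty e^{-s}p\cdot(x-\dot x)\,ds=p\cdot x(0),\qquad x_1(0)=-\int_0^\infty e^{-2s}(\dot x_1-2x_1)\,ds.$$

Consequently $V(x)\le p\cdot x-|x_1|$. The constant path attains this bound at $x=0$. The origin is therefore an interior optimal stationary point at which $V$ is not differentiable.

Conditions (LI), (LT) and (B) hold on this path. Hence Theorem 3.3 does not extend to two saturated constraints. In agreement with Theorem 3.4, $\bar\lambda=(1/2,1/2)$ and the two rows of $M(2)$ coincide.

At the origin, $G=\operatorname{diag}(2,-2)$ and $D_1\ell+GD_2\ell=(1,3)$. Corollary 3.2 of [2] asserts differentiability whenever this vector is positive, so that corollary does not hold as stated.

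## 4. Duality theory and the envelope formula

Call a locally absolutely continuous function $y$ a *neutral variation* if $y(s)\perp F(s)$ for all $s$, and $D_1g_\sigma y+D_2g_\sigma\dot y=0$ a.e. along $x^*$.

**Proposition 4.1.** *Assume (A1)–(A4), (LI) and (LT). Suppose either that $\Delta(T)=0$ at arbitrarily large ordinary dates, or that (B) holds and $\mathcal B_0=\{0\}$. Then there is exactly one shadow price $q$ on $[0,\infty)$, and $q(0)=DV(0,x_0)$. For every neutral variation with $q(T)\cdot y(T)\to0$,*

$$DV(0,x_0)\cdot y(0)=\lim_{T\to\infty}\int_0^T\beta\,D\ell(x^*,\dot x^*)\cdot(y,\dot y)\,ds. \tag{16}$$

**Proof.** Let $b$ be the difference of two shadow prices. In the first case, $\Pi(T)b(T)=0$ at arbitrarily large ordinary dates, so $b=0$ as in Theorem 3.1. In the second case, $b\in\mathcal B_0=\{0\}$. Proposition 3.1 gives existence and $q(0)=DV(0,x_0)$.

For a neutral variation, $(y,\dot y)\perp N_\Omega$ a.e. and $y\cdot dq^{\rm sing}=0$. Thus (2) gives $d(q\cdot y)=-\beta D\ell\cdot(y,\dot y)\,ds$. Integrating proves (16). $\square$

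Under (IS), $y=\Phi^\top y_0$ is neutral for every $y_0$. If $\Phi(T)q(T)\to0$, which follows from condition (11) of [2], then (16) becomes their formula

$$DV(0,x_0)=\int_0^\infty\beta\,\Phi\,(D_1\ell+GD_2\ell)\,ds.$$

## 5. An example: irreversible investment under a common ceiling

Consider $n$ capital stocks with depreciation rates $\gamma_i>0$. Gross investment is irreversible and bounded. The stocks share a fixed resource, such as land:

$$0\le\iota_i:=\dot k_i+\gamma_ik_i\le\bar\iota_i,\qquad X=\{k\ge0:a\cdot k\le1\}.$$

Assume that $a_i>0$ and $a_i\bar\iota_i>\max_j\gamma_j$ for every $i$.

**Proposition 5.1.** *For every return function satisfying (A2), and every discount factor as in Section 2.1, $V(t,\cdot)$ is $C^1$ on $\operatorname{int}X$.*

**Proof.** The set $\Omega$ is compact and zero investment is feasible, so (A3) holds. Positive stocks remain positive, so contacts occur only on $a\cdot k=1$.

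The velocity gradients of the saturated constraints are, up to sign, distinct coordinate vectors. Thus (LI) holds, and a contact pair with $a\cdot u\ne0$ is regular. If $a\cdot u=0$, then

$$0<\sum_i a_i\iota_i=\sum_i a_i\gamma_ik_i\le\max_j\gamma_j.$$

Some $\iota_i$ therefore lies strictly between its bounds, and the pair is again regular. Hence (LT) holds with alternative (a). Small positive investment in every sector verifies (B).

For $b\in E(s)$, we have $Gb=-(\gamma_ib_i)_i\in E(s)$. Equation (6) reduces to $\dot b_i=\gamma_ib_i$. No nonzero solution tends to zero, so $\mathcal B_t=\{0\}$ and Theorem 3.2 applies. $\square$

For $\ell=a\cdot k$, it is optimal to invest at capacity until the ceiling is reached and then to remain on it. This path violates (IS). At entry, $n$ investment constraints and the ceiling are active, so independence of all active constraints fails as well.

## 6. Concluding remarks

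Under (LI) and (LT), two distinct shadow prices cannot merge in finite time, even at the boundary of the state space. A kink of the value function must therefore be sustained over the whole future. Under (B), it is sustained by a bubble that is bounded in current value.

Some cases remain outside these results. We do not know whether alternatives (a)–(c) can be removed from (LT). That condition also excludes the exhaustion of a resource in finite time, after which $x\ge0$ and $\dot x\le0$ are saturated together. Finally, away from interior stationary points, we have proved necessity of the bubble criterion only under the additional hypotheses of Theorem 3.2.

## Appendix

**Proof of Proposition 3.1.** Tails of optimal paths are optimal, so we may take $t=0$. Let $q_0\in\partial V(0,x_0)$.

*Step 1: a strictly feasible path.* The projection of $\operatorname{int}\Omega$ is $\operatorname{int}X$ [19, Theorem 6.6]. Choose $(x_0,u_0)\in\operatorname{int}\Omega$. Take $K$ so large that $(z_0,u_0)\in\operatorname{int}\Omega$, where $z_0=x_0-u_0/K$. Let $\hat y$ be the $C^1$ solution of $\dot{\hat y}=K(x^*-\hat y)$ with $\hat y(0)=z_0$. Then

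$$(\hat y(s),\dot{\hat y}(s))=e^{-Ks}(z_0,u_0)+\int_0^sKe^{-Kr}\big(x^*(s-r),\dot x^*(s-r)\big)\,dr.$$

This is an average of points of $\Omega$ with positive weight on an interior point. It therefore lies in $\operatorname{int}\Omega$ for every $s$.

*Step 2: one period.* Let $T=a+1$, $p\in\beta(a)\partial V(a,x^*(a))$ and $W=\beta(T)V(T,\cdot)$. The state $x^*(a)$ may lie on the boundary. For $w\in C([a,T];\mathbb R^n)$ and $\zeta\in\mathbb R^n$, define

$$\varphi(w,\zeta)=\sup_y\Big\{\int_a^T\beta\,\ell(y+w,\dot y)\,ds+W(y(T)+\zeta)-p\cdot y(a)\Big\}.$$

Here $y$ is absolutely continuous with free endpoints, $y+w$ lies in $X$, and $(y+w,\dot y)\in\Omega$ a.e.

The function $\varphi$ is concave. By Bellman's principle and the choice of $p$, the value $\varphi(0,0)$ is finite and attained by $x^*$. Taking $y=\hat y$ shows that $\varphi$ is bounded below near the origin. Hence $\varphi$ is continuous there and has a supergradient $(m,\xi)$, where $m$ is a finite vector measure on $[a,T]$.

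Put $\pi(s)=\xi+m((s,T])$. In the supergradient inequality, substitute $z=y+w$, $v=\dot y$ and $e=y(T)+\zeta$, and integrate by parts. We find that

$$\int_a^T[\beta\ell(z,v)+\pi\cdot v]\,ds-\int_{[a,T]}z\cdot dm+W(e)-\xi\cdot e+y(a)\cdot\big(\xi+m([a,T])-p\big)$$

is maximized at $(z,v,e,y(a))=(x^*,\dot x^*,x^*(T),x^*(a))$. The maximum is over continuous $z$ in $X$, integrable $v$ with $(z,v)\in\Omega$ a.e., and arbitrary $e$ and $y(a)$. Varying the last two gives

$$p=\xi+m([a,T]),\qquad \xi\in\partial W(x^*(T)). \tag{17}$$

Fix $(\bar z,\bar v)\in\Omega$ and a continuous function $\theta:[a,T]\to[0,1]$. Test the maximum with $(z,v)=(1-\theta)(x^*,\dot x^*)+\theta(\bar z,\bar v)$. Since $\ell$ is concave and $\theta$ is arbitrary, the measure

$$\big[\beta(\ell(\bar z,\bar v)-\ell^*)+\pi\cdot(\bar v-\dot x^*)\big]\,ds-(\bar z-x^*)\cdot dm$$

is nonpositive on $[a,T]$.

Separate its absolutely continuous and singular parts, and let $(\bar z,\bar v)$ range over a countable dense subset of $\Omega$. It follows that $\pi$ satisfies (3), and that $-m^{\rm sing}$ takes values in $N_X(x^*(s))$. Thus (4) holds for $\pi$ on $[s,T]$. Combining it with $\pi(T)=\xi$, (17) and Bellman's principle gives

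$$\pi(s)\in\beta(s)\partial V(s,x^*(s))\quad\text{for }a\le s\le T.$$

*Step 3: concatenation.* Apply Step 2 successively on $[k,k+1]$, $k=0,1,\dots$. Start with $p=q_0$, and use each terminal vector $\xi$ as the next $p$. Let $m_k$ and $\pi_k$ be the resulting measures and functions, and define

$$q(s)=q_0-\sum_k m_k([0,s]).$$

By (17), $q=\pi_k$ on $[k,k+1)$. The measure $dq^{\rm sing}$ takes values in $N_X(x^*(s))$, including at integer dates, because these cones are convex. Hence $q$ is a shadow price. Finally, $N_X(x_0)=\{0\}$, so $m_0$ has no atom at zero and $q(0)=q_0$. $\square$
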